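# OPTIMAL ALLOCATION FOR RANKING AND SELECTION UNDER UNKNOWN LIGHT-TAILED DISTRIBUTIONS WITH DOUBLY LOGARITHMIC MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ranking and selection (R&S), large deviation analysis prescribes the share of a sampling budget that each alternative should receive. The DDOA algorithm of Chen (2023) attains these shares under unknown distributions, but it revisits the whole sample at every stage. For independent light-tailed alternatives with a unique best and overlapping ranges, we give a nonparametric, tuning-free strategy that attains the shares at a polynomial rate almost surely while retaining only $(20+o(1))\log_2\log n$ bits between samples up to time $n$. Under a second-moment condition, its sampling ratios satisfy a central limit theorem with the covariance of the full-data plug-in estimator. The order of the memory is optimal. On almost every instance of an explicit family, a randomized strategy without an external clock needs $(1-o(1))\log_2\log n$ bits to converge at any polynomial rate.

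## 1 INTRODUCTION

R&S, which goes back to Bechhofer (1954), asks how to divide samples among competing alternatives in order to find the one with the largest mean. There are $M\ge2$ independent alternatives. Alternative $x$ produces i.i.d. observations $W_x$ from an unknown non-degenerate distribution $F_x$ with mean $\mu_x$. The best alternative is unique, and we label it $1$ in the analysis. A strategy samples one alternative at each stage, and $N^n=(N_1^n,\dots,N_M^n)$ records the sample sizes after $n$ stages. Glynn and Juneja (2004) identified the static proportions $\alpha^*$ under which the probability of incorrect selection decays fastest. These proportions depend on the distributions, so they must be learned.

Most methods for learning $\alpha^*$ use a parametric model or a two-moment approximation; see Shin et al. (2018) and the BOLD algorithm of Chen and Ryzhov (2023). The closest work to ours is Chen (2023), with its journal version (Chen n.d.). Its main theorem says that DDOA, which is nonparametric and tuning-free, satisfies the optimality conditions for $\alpha^*$ in the limit. DDOA evaluates empirical moment generating functions at changing arguments. With continuous outputs it therefore stores all $n$ observations, and its work per stage grows linearly in $n$. Chen (2023) lists this slowdown as a problem for future work. Even BOLD stores sample sizes, which take order $\log n$ bits.

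We propose Branching Debiased Allocation (BDA), which improves on this theorem in three ways. First, BDA attains $\alpha^*$ at an explicit polynomial rate (Theorem 1). Under a second-moment condition, which holds whenever the moment generating functions are finite everywhere, its sampling ratios are asymptotically as accurate as the plug-in solution computed from all the data (Theorem 2).

Second, BDA retains only $(20+o(1))\log_2\log n$ bits between samples, and the leading constant depends on neither $M$ nor the distributions. Apart from rare pilot calculations, it uses $O(M)$ operations per sample on average (Theorem 3). This is exponentially less memory than it takes to write down $\alpha^*$ to the accuracy attained. BDA never holds an accurate estimate. It holds a coarse one and applies random corrections whose mean is exactly the error of that estimate.

Third, the order $\log\log n$ cannot be reduced by any strategy that converges polynomially and has no external clock, even within a known one-parameter family. Bounded memory does not suffice there even for convergence (Theorem 4).

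Our memory model is that of Cover and Hellman (1970); see the survey of Berg et al. (2023). Space-limited bandit algorithms (Liau et al. 2018; Assadi and Wang 2020) address regret or sample complexity rather than limiting proportions. Several of our tools are borrowed. Unbiased simulation of analytic functions of means appears in Nacu and Peres (2005) and Blanchet et al. (2015). Branching representations of nonlinear equations appear in McKean (1975) and Henry-Labordère et al. (2019), and randomized floating-point counters in Morris (1978). Hu et al. (2009) give parametric designs, with unrestricted memory, whose proportions are as accurate as the estimated target. Our lower bound starts from the observation of Mossel and Peres (2005) that finite automata produce rational functions of the input probabilities.

Like the theorem of Chen (2023), our results concern the allocation. They do not give an exponential decay rate for the probability of incorrect selection. Li and Wan (2026) show that no consistent strategy attaining $\alpha^*$ on all normal instances with unknown variances has such a rate.

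Section 2 expresses $\alpha^*$ through a fixed point. Section 3 presents BDA and proves the four theorems. Section 4 works out two examples, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 The Optimal Allocation and the Memory Model

Let $\Psi_x(\gamma)=\log\mathbb E e^{\gamma W_x}$, let $\mathcal D_x$ be the interior of the set where $\Psi_x$ is finite, and put $H_x=\Psi_x'$ and $I_x(u)=\sup_\gamma\{\gamma u-\Psi_x(\gamma)\}$.

**Assumption 1** For all $x$, $0\in\mathcal D_x$. For all $x\ge2$, $(\mu_x,\mu_1)\subset H_1(\mathcal D_1)\cap H_x(\mathcal D_x)$.

If every $\Psi_x$ is finite on $\mathbb R$, this follows from the condition of Chen (2023) that each $I_x$ is finite between the smallest and largest means, because $H_x(\mathbb R)$ is then the interior of the convex hull of the support. Assumption 1 also allows exponential distributions, different families for different alternatives, and ties among inferior means.

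The optimal allocation $\alpha^*$ of Glynn and Juneja (2004) maximizes $\min_{x\ge2}\Gamma_x(\alpha)$ over the simplex, where
$$\Gamma_x(\alpha)=\inf_u\{\alpha_1I_1(u)+\alpha_xI_x(u)\}.$$

We model a strategy as a *machine* whose state $\sigma^n$ is a finite binary string. The state determines the alternative to be sampled. The next state is drawn from a distribution that depends only on the current state and the new observation. Let $\operatorname{mem}(n)$ be the largest length among $\sigma^0,\dots,\sigma^n$. Thus everything carried from one sample to the next is counted, including any clock. Randomization and scratch space within a transition are not counted.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_p$ for the $L^p$ norm. For a multi-index $k$, $|k|$ is the sum of its entries.

### 2.2 A Fixed-Point Expression for the Optimal Allocation

Following Chen (2023), we work with tilting parameters. For $y=(u,\lambda,\gamma,A,B,r,q)\in\mathbb R^7$, $z\in\mathbb R$ and $x\ge2$, define
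$$h_x(y,z)=\begin{pmatrix}\mathbb E\,e^{\lambda(W_1-u)+A}-1\\ \mathbb E\,(W_1-u)e^{\lambda(W_1-u)+A}\\ \mathbb E\,e^{\gamma(W_x-u)+B}-1\\ \mathbb E\,(W_x-u)e^{\gamma(W_x-u)+B}\\ \lambda+r\gamma\\ qB-A\\ A+rB-z\end{pmatrix}.$$
Consider the system
$$h_x(y_x,z)=0\quad(x=2,\dots,M),\qquad\sum_{x\ge2}q_x=1.\tag{1}$$
A root is *admissible* if $\lambda_x\in\mathcal D_1$, $\gamma_x\in\mathcal D_x$ and $\lambda_x<0<\gamma_x$ for all $x\ge2$. Unit vectors are denoted by $\mathbf e_i$. The reduction to a scalar equation in the next proof follows Garivier and Kaufmann (2016).

**Lemma 1** Suppose that $0\in\mathcal D_x$ for all $x$. Then (1) has at most one admissible root. At such a root, $J_x=\partial_yh_x$ is invertible and the $q$-coordinate of $J_x^{-1}\mathbf e_7$ is positive. Under Assumption 1, an admissible root $(y^*,z^*)$ exists, and the unique optimal allocation is proportional to $(1,r_2^*,\dots,r_M^*)$.

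*Proof.* The first four equations say that $H_1(\lambda)=u=H_x(\gamma)$, $A=I_1(u)$ and $B=I_x(u)$. Hence $u$ lies in the interval $(\mu_x,\mu_1)\cap H_1(\mathcal D_1)\cap H_x(\mathcal D_x)$. On this interval, $r=-I_1'/I_x'$ and $q=I_1/I_x$ are strictly decreasing. So is $z=I_1+rI_x$, whose derivative is $r'I_x$. Each $q_x$ is therefore a continuous, strictly increasing function of $z$, which gives uniqueness.

Under Assumption 1 the interval is $(\mu_x,\mu_1)$. Convexity gives $rI_x(u)\le|I_1'(u)|(u-\mu_x)$, so $z\to0$ and $q\to0$ as $u\uparrow\mu_1$. Also $q\to\infty$ as $u\downarrow\mu_x$. Hence $\sum_xq_x=1$ has a solution.

For any allocation $\alpha$, we have $\Gamma_x(\alpha)\le\alpha_1A_x^*+\alpha_xB_x^*$, with equality exactly when $\alpha_1\lambda_x^*+\alpha_x\gamma_x^*=0$, that is, when $\alpha_x=r_x^*\alpha_1$. Thus $\sum_x\Gamma_x(\alpha)/B_x^*\le1$, and $\min_x\Gamma_x(\alpha)\le(\sum_x1/B_x^*)^{-1}$. Equality forces $\alpha\propto(1,r^*)$. It holds there because every $\Gamma_x$ then equals $\alpha_1z^*$.

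Finally, put $a=1/H_1'(\lambda)>0$ and $b=1/H_x'(\gamma)>0$. The first four rows of $J_x\,dy=\mathbf e_7\,dz$ give $dA=\lambda\,du$, $d\lambda=a\,du$, $dB=\gamma\,du$ and $d\gamma=b\,du$. The other rows then give
$$dr=\frac{dz}{B},\qquad du=-\frac{\gamma\,dr}{a+rb},\qquad dq=\frac{(\lambda-q\gamma)\,du}{B}.$$
So $dy$ is determined by $dz$, and $dq/dz>0$. ∎

Call $p>1$ a *moment index* if $p\lambda_x^*\in\mathcal D_1$ and $p\gamma_x^*\in\mathcal D_x$ for all $x\ge2$. The moment indices form a nonempty open interval with left endpoint $1$. It is $(1,\infty)$ if every $\Psi_x$ is finite on $\mathbb R$.

Given a moment index $p$ and a small $\vartheta>0$, define the *envelopes*
$$\Phi_1(w)=C\sum_{x\ge2}e^{\lambda_x^*w+\vartheta|w|},\qquad\Phi_x(w)=Ce^{\gamma_x^*w+\vartheta|w|}\quad(x\ge2).$$
They satisfy $\|\Phi_x(W_x)\|_p<\infty$. On a small closed complex polydisc about the root, they bound the integrands of $h$ at $w$, and also the $w$-derivatives of the integrands within distance one of $w$.

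A *pilot* consists of approximations $\hat y_x,\hat z,P_x$ to $y_x^*,z^*,J_x^{-1}$, with $\sum_x\hat q_x=1$. Put $v_x=P_x\mathbf e_7$. We require $\hat r_x>0$ and $\sum_xv_{x,q}>0$, and we set $\kappa=-1/\sum_xv_{x,q}$. Let $d=7(M-1)$. For $\xi=(\xi_2,\dots,\xi_M)\in\mathbb R^d$, the substitution
$$\zeta=\zeta(\xi)=\kappa\sum_x\xi_{x,q},\qquad y_x=\hat y_x+\xi_x+v_x\zeta,\qquad z=\hat z+\zeta$$
is an affine bijection onto the set where $\sum_xq_x=1$. Define
$$g_x(\xi_x,\zeta)=\xi_x-P_xh_x(\hat y_x+\xi_x+v_x\zeta,\ \hat z+\zeta).$$
The point $\xi^*$ that corresponds to the root satisfies
$$\xi_x^*=g_x(\xi_x^*,\zeta(\xi^*)),\qquad\delta:=r^*-\hat r=T\xi^*,\tag{2}$$
where $T$ is the linear map $(T\xi)_x=\xi_{x,r}+v_{x,r}\zeta(\xi)$.

For a *type* $i=(x,l)$ with $1\le l\le7$, and for $k\in\mathbb N_0^8$, let $g_{i,k}$ be the Taylor coefficient of $(\xi_x,\zeta)^k$ in coordinate $l$ of $g_x$. Write $g_0=(g_{i,0})_i$. Replacing the expectations in $h$ by sample averages gives estimators $\hat g_{i,k}$ and $\hat g_0$.

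At the exact pilot $(y^*,z^*,J^{-1})$, the vector $T\hat g_0$ is a sum over $x=1,\dots,M$ of sample averages of centered functions $\psi_x(W_x)\in\mathbb R^{M-1}$. It is the change in $r$ obtained by linearizing the empirical version of (1). Suppose that $2$ is a moment index. By the delta method, the plug-in estimator of $r^*$ from $\lfloor n\alpha_x^*\rfloor$ observations of each $x$ is then asymptotically normal at scale $n^{-1/2}$, with covariance
$$\Sigma=\sum_{x=1}^M\frac{\operatorname{Cov}\psi_x(W_x)}{\alpha_x^*}.\tag{3}$$

## 3 MAIN RESULTS

### 3.1 Unbiased Estimation of the Optimal Ratios

BDA runs in epochs $j=1,2,\dots$. We describe how an epoch obtains its pilot and how it estimates the error $\delta$ of that pilot.

**The pilot.** At the start of epoch $j$, sample each alternative once. Clip these observations to $[-j,j]$, round them to multiples of $1/j$, and add them to an *archive*. For the empirical distributions of the archive, find the best alternative, which plays the role of alternative 1, then the admissible root of (1) and the inverse Jacobians. Round all entries to multiples of $1/j$, and adjust $\hat q_M$ so that $\sum_x\hat q_x=1$. If any of these objects is undefined, or the result is not a pilot, the epoch has no pilot. Let $\varepsilon_j$ be the largest error among the entries of $\hat y_x,\hat z,P_x$.

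**Lemma 2** Under Assumption 1, almost surely, all sufficiently late epochs have a pilot with the correct best alternative, and $\varepsilon_j\to0$. If $2$ is a moment index, then $\varepsilon_j=o(j^{-1/3})$.

*Proof.* By the Borel–Cantelli lemma, only finitely many observations are clipped. Rounding the $l$th observation $W_{x,l}$ changes an integrand by at most $\Phi_x(W_{x,l})/l$. Since $\sum_l\Phi_x(W_{x,l})l^{-3/2}<\infty$, Kronecker's lemma shows that clipping and rounding change the empirical version of $h$ by $o(j^{-1/2})$, uniformly on the polydisc. By the uniform strong law, this empirical version converges uniformly to $h$. Its derivatives then converge on a smaller polydisc. The archive means and variances also converge.

The Jacobian of the whole system (1) is invertible by Lemma 1, because $dy_x=J_x^{-1}\mathbf e_7\,dz$ and $\sum_xdq_x=0$ force $dz=0$. By the inverse function theorem, the empirical system eventually has a real root whose distance from $(y^*,z^*)$ is at most a constant times the empirical error of $h$ at $(y^*,z^*)$. This root is admissible, so by Lemma 1 it is the one used. Hence $\varepsilon_j$ is at most a constant times the sum of $1/j$ and the empirical errors of $h$ and $\partial_yh$ at $(y^*,z^*)$. With second moments, these are $o(j^{-1/3})$ by the law of the iterated logarithm. ∎

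**Registers.** To store a vector $w$ in epoch $j$, let $b\ge0$ be the least integer with $|w|\le2^b$. Round each coordinate randomly and without bias to an adjacent multiple of $2^b/j^2$. The result $\mathcal R(w)$ is described by one exponent $b$ and by integer mantissas in $[-j^2,j^2]$. It satisfies $|\mathcal R(w)-w|\le(1+2|w|)/j^2$.

Suppose that terms $w_1,\dots,w_\ell$ are added, with $\mathcal R$ applied after each addition. Given the terms, the result is unbiased for their sum. By induction, its error is at most
$$\big((1+2/j^2)^\ell-1\big)\Big(\tfrac12+\sum_l|w_l|\Big).\tag{4}$$
We also use a scalar weight $\omega$. After each multiplication, a nonzero weight is rounded without bias to an adjacent signed power of two. This changes its magnitude by a factor of at most two.

**The estimator.** A *batch* consists of $j$ fresh observations of alternative 1 and $j\hat r_x$ of each $x\ge2$. The estimators $T\hat g_0$ and $\hat g_{i,k}$ of a batch are sums of a constant and one term per observation, so they can be accumulated as the observations arrive. Let
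$$\pi_k=(16/17)^8\,17^{-|k|},\qquad k\in\mathbb N_0^8.$$
Under $\pi$, the entries of $k$ are independent geometric variables and $\mathbb E|k|=1/2$. The following procedure samples one term of the tree expansion of (2). Its *local* particles stand for coordinates of $\xi$, and its *global* particles stand for $\zeta$.

> **Procedure 1** Estimation of $2\delta$
>
> **Step 0:** Set $Z=0$ and $\omega=1$. Draw a uniform type $\iota$, and create one waiting local particle of that type.
>
> **Step 1:** If a local particle is waiting, remove one and let $i=(x,l)$ be its type. Otherwise, if a global particle is waiting, remove one, multiply $\omega$ by $(M-1)\kappa$, draw $x$ uniformly from $\{2,\dots,M\}$, and let $i$ be the type of the coordinate $\xi_{x,q}$. If no particle is waiting, go to Step 3.
>
> **Step 2:** Draw $k\sim\pi$ and take a batch. Add the terms of $T\hat g_0$ to $Z$, and accumulate $\hat g_{i,k}$ in a second register. Multiply $\omega$ by this register divided by $\pi_k$. Create $k_{l'}$ local particles of type $(x,l')$ for each $l'\le7$, and $k_8$ global particles. Return to Step 1.
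>
> **Step 3:** If more than one batch was taken, add $2d\,\omega\,T\mathbf e_\iota$ to $Z$. Return $Z$.

The number $\tau$ of batches is the size of a Galton–Watson tree that is independent of the observations. We have $\mathbb E\tau=2$. Chernoff's bound gives $\tau$ an exponential tail, since $\tau>m$ requires the first $m$ particles to have at least $m$ children. All waiting local particles share the same $x$, so eight counters describe the waiting population for every $M$.

Fix a moment index $p$, condition on the archive, and put
$$\Delta_j=\varepsilon_j+j^{-1+1/\min(p,2)}.$$
In the analysis of BDA, constants $C$ may depend on $M$, $p$ and the distributions, but not on the epoch.

**Lemma 3** Let $U$ be the sum of the unrounded vectors $T(\hat g_0-g_0)$ over the $\tau$ batches. Under Assumption 1, for all large $j$,
$$\mathbb EZ=2\delta,\qquad\|Z\|_p\le C\Delta_j,\qquad\|Z-\tau\delta-U\|_p\le C\Delta_j^2.$$

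*Proof.* For large $j$, a fixed polydisc about $(\xi_x,\zeta)=0$ is mapped into the polydisc on which the envelopes apply. By Cauchy's formula, $\hat g_{i,k}$ is unbiased, and the sum of the absolute values of its terms has $L^p$ norm at most $C^{1+|k|}$. There are at most $Cj$ terms. By (4), rounding adds an error of norm at most $C^{1+|k|}/j$.

At the origin, $g_x$ has value $-P_xh_x(\hat y_x,\hat z)$. Its derivatives there are $\mathrm{Id}-P_x\partial_yh_x$ and $(\mathrm{Id}-P_x\partial_yh_x)v_x$. All three are $O(\varepsilon_j)$. A batch has at least $j/C$ observations of each alternative. The Marcinkiewicz–Zygmund inequality therefore shows that the rounded $\hat g_{i,k}$ has norm at most $C\Delta_j$ when $|k|\le1$.

Now condition on the tree, including its types. The batches are independent, and $\sum|k|=\tau-1$. Consequently at least $\lceil(\tau+1)/2\rceil$ nodes have $|k|\le1$, and the conditional norm of the final weight is at most
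$$C^\tau\Delta_j^{\lceil(\tau+1)/2\rceil}.\tag{5}$$
Once $C^2\Delta_j\le1$, this is $O(\Delta_j)$ uniformly over all trees, and $O(\Delta_j^2)$ uniformly over trees with $\tau\ge2$.

Hence $\bar\xi_i=\mathbb E[\omega\mid\iota=i]$ exists and is $O(\Delta_j)$. Rounding preserves conditional means. Given the tree, the mean weight is thus the product of the factors $g_{i,k}/\pi_k$ and $(M-1)\kappa$. The subtrees of the root are independent, and the subtree of a global child has mean weight $\zeta(\bar\xi)$. Conditioning on the first generation gives
$$\bar\xi_i=\sum_kg_{i,k}\,(\bar\xi_x,\zeta(\bar\xi))^k,\qquad i=(x,l).$$
So $\bar\xi$ and $\xi^*$ are fixed points of the same map. Both lie in a ball of radius $O(\Delta_j)$ about the origin, on which that map has derivative $O(\Delta_j)$. Therefore $\bar\xi=\xi^*$ for large $j$.

Since $\mathbb E[\omega1_{\{\tau=1\}}\mid\iota=i]=g_{i,0}$, we obtain
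$$\mathbb EZ=2Tg_0+2T(\xi^*-g_0)=2\delta.$$
Apart from the rounding of $Z$,
$$Z-\tau\delta-U=\tau T(g_0-\xi^*)+2d\,\omega1_{\{\tau\ge2\}}T\mathbf e_\iota.$$
Here $\xi^*-g_0=O(\varepsilon_j^2)$ by (2), and the last term has norm $O(\Delta_j^2)$ by (5). By (4), the rounding error of $Z$ has conditional norm at most $C\tau(e^{C\tau/j}-1)$. Its unconditional norm is thus $O(1/j)=O(\Delta_j^2)$. Finally, $\|U\|_p\le C\Delta_j$ and $|\delta|\le\varepsilon_j$, which gives the bound on $Z$. ∎

### 3.2 The BDA Algorithm

Each epoch is a sequence of cycles. A cycle first samples in the pilot ratios to obtain $Z$, and then spends additional samples to correct the imbalance.

> **Algorithm 1** BDA Algorithm
>
> **Step 0:** Set $j=1$.
>
> **Step 1:** Extend the archive, compute the pilot, and set $D=0$ and $L=0$. The current selection is an alternative with the largest archive mean.
>
> **Step 2:** If there is no pilot, sample each alternative once and go to Step 5. Otherwise, obtain $Z$ from Procedure 1.
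>
> **Step 3:** Set $D\leftarrow\mathcal R\big((j+L/2)Z\big)$, and then $L\leftarrow|D|/\min_{x\ge2}\hat r_x$.
>
> **Step 4:** Toss a coin with success probability $L/(j+L)$ until $j$ failures have occurred. After each success, run one *round*: sample alternative 1 once, and sample each $x\ge2$ a number of times obtained by rounding $\hat r_x+D_x/L$ without bias to an adjacent integer.
>
> **Step 5:** With probability $1/m_j$, where $m_j=2^{2^{j^2}}$, increase $j$ by one and go to Step 1. Otherwise, go to Step 2.

The numbers $\hat r_x+D_x/L$ lie in $[0,2\hat r_x]$, so the rounds are feasible. Given $L$, the number $K$ of rounds is a sum of $j$ independent geometric variables, with
$$\mathbb E[K\mid L]=L,\qquad\operatorname{Var}(K\mid L)=L+L^2/j.\tag{6}$$
The rounds are themselves based on the imperfect ratios $\hat r$. The term $L/2$ in Step 3 makes the next cycle correct for this. Every cycle and every epoch ends almost surely.

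### 3.3 Optimality of the Allocation

We first derive a decomposition that underlies both convergence theorems.

Condition on all archive observations and on the number of cycles in each epoch. These can be generated in advance, independently of everything else. Discard the finitely many initial epochs for which our estimates do not yet apply; they use finitely many samples. Number the remaining cycles $c=1,2,\dots$, and let $j_c$ be the epoch of cycle $c$. By the Borel–Cantelli lemma, epoch $j$ eventually has more than $\sqrt{m_j}$ cycles. Hence
$$j_c\to\infty,\qquad j_c=O\big(\sqrt{\log\log c}\big).\tag{7}$$

Let $L_c^-$ and $L_c$ be the values of $L$ before and after Step 3 of cycle $c$, and write $j=j_c$. Since $Z_c$ is independent of $L_c^-$, Lemma 3 gives
$$\|L_c\|_p\le C\Delta_j\big(j+\|L_c^-\|_p\big)+C/j^2.$$
Each epoch starts from $L=0$, and $C\Delta_j\le1/2$ for large $j$. Induction gives the first bound below. The second follows by applying Minkowski's inequality to the $j$ geometric variables.
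$$\|L_c\|_p\le Cj\Delta_j,\qquad\|K_c\|_p\le Cj.\tag{8}$$
In particular, the number of samples in cycle $c$ has $L^p$ norm at most $Cj$.

Define the imbalance $S^n=(N_x^n-r_x^*N_1^n)_{x\ge2}$. The batches of a cycle change it by $-\tau j\delta$. Given $D$, the rounds change it by $D-L\delta$ on average. The total change in cycle $c$ is therefore
$$X_c+(L_c^--L_c)\delta,\qquad X_c=j(Z_c-\tau_c\delta)+L_c^-\big(Z_c/2-\delta\big)+\nu_c.\tag{9}$$
Here $\nu_c$ is the rounding error in Step 3 plus the centered contribution of the rounds. By Lemma 3 and $\mathbb E\tau=2$, the $X_c$ are martingale differences. By Lemma 3 and (8), $\|X_c\|_p\le Cj_c$.

For any $b>1/p$, Markov's inequality and the Borel–Cantelli lemma show that $L_c$ and the length of cycle $c$ are $o(c^b)$. The last term of the change in (9) telescopes within each epoch, leaving one term per epoch. Let $c(n)\le n$ be the number of cycles completed by time $n$. Using (7), we conclude that almost surely
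$$S^n=\sum_{c\le c(n)}X_c+o(n^b)\qquad\text{for every }b>1/p.\tag{10}$$

**Theorem 1** Under Assumption 1 and Algorithm 1, let $p\le2$ be a moment index. Almost surely, the selection is eventually correct and
$$N^n/n-\alpha^*=o(n^{-a})\qquad\text{for every }a<1-1/p.$$

*Proof.* For $b>1/p$, we have $\sum_c\mathbb E|X_c|^p/c^{bp}<\infty$. Chow's strong law for martingales gives $\sum_{c\le m}X_c=o(m^b)$. Hence $S^n=o(n^b)$ by (10). The rate follows from the identity
$$N^n-n\alpha^*=(0,S^n)-\Big(\sum_{x\ge2}S_x^n\Big)\alpha^*.$$
The claim about the selection is part of Lemma 2. ∎

Theorem 1 yields, for BDA, all four conclusions of Chen (2023, Theorems 1–4). The first two say that the sample sizes diverge and have bounded ratios. For the other two, note that the empirical versions $\Psi_x^n,H_x^n$ converge locally uniformly on $\mathcal D_x$. The root of the monotone equation $H_1^n(\lambda)=H_x^n(-\lambda N_1^n/N_x^n)$ thus tends to $\lambda_x^*$. The estimated rates of that paper then tend to $A_x^*$ and $B_x^*$, and both empirical balance conditions follow from (1).

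The next theorem shows that forgetting the data costs nothing to first order.

**Theorem 2** Under Assumption 1 and Algorithm 1, suppose that $2$ is a moment index. Then, with $\Sigma$ as in (3),
$$\sqrt n\,\big(N_x^n/N_1^n-r_x^*\big)_{x\ge2}\ \Rightarrow\ \mathcal N(0,\Sigma).$$

*Proof.* Choose a moment index $p>2$. By Lemma 2, $\Delta_j=o(j^{-1/3})$. Each round changes the imbalance by a bounded amount, so (6) and (8) give $\mathbb E|\nu_c|^2\le Cj\Delta_j$. Lemma 3 and (9) then give
$$\mathbb E|X_c-jU_c|^2\le C\big(j^2\Delta_j^4+j\Delta_j\big)=o(j).\tag{11}$$
The vectors $j_cU_c$ are independent and centered, and $\|jU_c\|_p\le C\sqrt j$. The pilots converge, so dominated convergence gives, with $r_1^*=1$,
$$\frac{\operatorname{Cov}(jU_c)}{2j}\ \longrightarrow\ \sum_{x=1}^M\frac{\operatorname{Cov}\psi_x(W_x)}{r_x^*}=\alpha_1^*\Sigma.$$
Let $s_c=2\sum_{l\le c}j_l$. Since $j_c/s_c\to0$, Lyapunov's theorem applies to the $j_cU_c$. The remainders in (11) are martingale differences, so their sum has second moment $o(s_c)$. Hence
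$$s_c^{-1/2}\sum_{l\le c}X_l\Rightarrow\mathcal N(0,\alpha_1^*\Sigma).$$

Cycle $c$ samples alternative 1 exactly $j\tau_c+K_c$ times, and $\mathbb EK_c=o(j)$. The total over $c$ cycles, divided by $s_c$, thus tends to one in probability. By Theorem 1 and monotonicity, $s_{c(n)}/n\to\alpha_1^*$ in probability.

Moreover, $\mathbb E|X_c|^2\le Cj_c$. For fixed $\eta>0$, Doob's inequality shows that the oscillation of the partial sums over $\{c:|s_c-\alpha_1^*n|\le\eta n\}$ has $L^2$ norm at most $C\sqrt{\eta n}$. We may therefore substitute the random index $c(n)$. Taking $b<1/2$ in (10) gives
$$S^n/\sqrt n\Rightarrow\mathcal N\big(0,(\alpha_1^*)^2\Sigma\big).$$
Divide by $N_1^n/n\to\alpha_1^*$. The limit does not depend on the variables on which we conditioned, so it holds unconditionally. ∎

### 3.4 Optimality of the Memory

An *operation* is an arithmetic step, a comparison, an evaluation of $\exp$, $\log$ or the integer part, or a uniform random draw.

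**Theorem 3** Under Assumption 1, Algorithm 1 can be run by a machine for which, almost surely,
$$\limsup_{n\to\infty}\frac{\operatorname{mem}(n)}{\log_2\log n}\le20.$$
Apart from $O(\sqrt{\log\log n})$ pilot calculations, it uses $O(Mn)$ operations up to time $n$, almost surely.

*Proof.* Steps that take no sample are merged into the preceding transition. The discarded epochs use a finite amount of memory. In later epochs, split the state into two parts.

The first part contains $j$, the archive, the pilot, the mantissas, the labels and flags, the position within a batch or round, and the number of failures in Step 4. It takes $O(j\log j)$ bits, which is $o(\log\log n)$ by (7). The quantities $v_x$, $\kappa$ and $L$ are recomputed when needed.

The second part consists of twenty integers:

- the eight counts of waiting particles;
- the eight entries of $k$;
- the exponents of $Z$, of the coefficient register, of $\omega$ and of $D$.

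The first sixteen are at most $\tau_c$, and $\tau_c=O(\log c)$ almost surely. Given the tree, the estimates in the proof of Lemma 3 bound the $L^p$ norm of the largest value of $|Z|$, of the coefficient register and of $|\omega|$ during the cycle by $C^{\tau_c}$. Also $\|D\|_p\le Cj$. By Markov's inequality and the Borel–Cantelli lemma, all four exponents are at most $O(\log c)$.

Only the exponent of $\omega$ can be negative. A nonzero rounded coefficient has magnitude at least $j^{-2}$, and $\kappa$ is bounded away from zero. Thus a nonzero weight has magnitude at least $(Cj^2)^{-\tau_c}$. All twenty integers are therefore $O(\log n\,\log\log n)$ in absolute value up to time $n$. A self-delimiting code stores each of them in $(1+o(1))\log_2\log n$ bits.

An observation in a batch costs $O(M)$ operations for $Z$. It also requires one Taylor coefficient, which truncated power-series arithmetic in eight variables provides in a number of operations polynomial in $|k|$. Each $k$ is independent of the past and has exponential tails, and the batch sizes are $O(j)$. By the martingale strong law, the average of this cost per sample is bounded. A round costs $O(M)$ operations per sample. The $j$ failed tosses can be charged to the first batch of the cycle. ∎

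The proofs of Theorems 1 and 2 and of the operation count use only that $j_c\to\infty$ and $j_c=O(\log c)$. They also apply to the faster schedule $m_j=2^j$, which makes $O(\log n)$ pilot calculations and retains $O(\log n\,\log\log n)$ bits.

For the lower bound, we construct instances whose optimal ratios are logarithms. For $\theta\in[2,3]$ and $0<a\le1/10$, let $G(a,\theta)$ have mass $a\theta^2/(\theta-1)^2$ at $1$, mass $a/(\theta-1)^2$ at $-1$, and the remaining mass at $0$. Its mean is $a(\theta+1)/(\theta-1)$. Its moment generating function has minimum $1-a$, attained at $-\log\theta$.

Let $W_1\sim G(1-0.9^{1/(M-1)},\theta)$. For $x\ge2$, let $W_x$ be $-\log\theta_x$ times a $G(1/10,\theta_x)$ variable, where the $\theta_x\in[2,3]$ are fixed so that the means are distinct. All means lie in $(-\log2,\log2)$, so Assumption 1 holds. The admissible root has
$$u_x=0,\quad\lambda_x=-\log\theta,\quad\gamma_x=1,\quad B_x=-\log0.9,\quad A_x=\frac{B_x}{M-1}.$$
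Consequently
$$r_x^*=\log\theta,\qquad\alpha_1^*=\frac1{1+(M-1)\log\theta}\ge\frac1{2M}.\tag{12}$$
Write $\mathbb P_\theta$ for probability under this instance.

**Theorem 4** Fix any machine, which may be designed for this family. For Lebesgue-almost every $\theta\in[2,3]$, the following hold $\mathbb P_\theta$-almost surely.

(i) If $N^n/n\to\alpha^*$, then $\operatorname{mem}(n)\to\infty$.

(ii) If $N^n/n-\alpha^*=O(n^{-a})$ for some $a>0$, then
$$\liminf_{n\to\infty}\frac{\operatorname{mem}(n)}{\log_2\log n}\ge1.$$

The proof uses two lemmas. The first is an elementary quantitative case of the principle that multivalued analytic functions resist very fast rational approximation (Gonchar 1972).

**Lemma 4** Let $P$ and $Q$ be real polynomials of degree at most $m$. The set of $\theta\in[2,3]$ with $Q(\theta)\ne0$ and $|P(\theta)/Q(\theta)-\log\theta|\le\eta$ has measure at most $C\eta^{1/(2m+1)}$, where $C$ is absolute.

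*Proof.* Suppose that the set has measure $\beta>0$, and put $\ell=2m+1$. Choose points $t_0<\dots<t_\ell$ in it with gaps at least $\beta/(3\ell)$. Let $\Lambda$ be the divided difference of $Q^2\log-QP$ at these points, and let $\bar Q=\max_{[2,3]}|Q|$. Then
$$|\Lambda|\le\eta\bar Q^2\sum_{i=0}^\ell\frac{(3\ell/\beta)^\ell}{i!\,(\ell-i)!}\le\eta\bar Q^2(6e/\beta)^\ell.$$
The divided difference annihilates polynomials of degree at most $2m$. Using $\log t=\int_0^\infty\big((1+w)^{-1}-(t+w)^{-1}\big)\,dw$ and the fact that $\ell$ is odd, we get
$$\Lambda=\int_0^\infty\frac{Q(-w)^2}{\prod_i(t_i+w)}\,dw\ \ge\ 4^{-\ell-1}\int_{-1}^0Q(w)^2\,dw\ \ge\ C^{-\ell}\bar Q^2.$$
The last step follows by expanding $Q$ in the orthonormal Legendre polynomials of $[-1,0]$, which grow at most exponentially in their degree on $[2,3]$. Comparing the two bounds proves the lemma. ∎

The second lemma shows that accurate sampling, even on an event of small probability, forces a good rational approximation.

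**Lemma 5** Let $\mathcal S$ be a set of $s$ states, and let $n^{-1/4}\le\eta\le1$. Let $E$ be the event that $\sigma^0,\dots,\sigma^n\in\mathcal S$ and $\max_{l\le n}|N_1^l-l\alpha_1^*|\le\eta^4n$. Then, with $C$ depending only on $M$,
$$\int_2^3\mathbb P_\theta(E)\,d\theta\le Cs\,\eta^{1/(9s)}.$$

*Proof.* We may assume that $\eta\le1/(40Ms)$, since otherwise the right side exceeds one for a suitable $C$. Put $\rho=1/(\eta^3n)$ and $m=\lfloor n/s\rfloor$. For $i\in\mathcal S$, let $E_i$ be the part of $E$ on which $i$ is visited at least $m+1$ times by time $n$. These events cover $E$.

The states form a Markov chain. Call an excursion from $i$ *good* if it returns to $i$ without leaving $\mathcal S$. For a good excursion of length $\ell$ that samples alternative 1 exactly $N$ times, put
$$V=\ell e^{-\rho\ell},\qquad Y=(N-\alpha_1^*\ell)e^{-\rho\ell}.$$
For other excursions put $V=Y=0$. Then $|Y|\le V\le1/\rho$. By the strong Markov property, the first $m$ pairs $(V_l,Y_l)$ are i.i.d., provided that excursions which never start are replaced by independent copies.

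On $E_i$, these $m$ excursions are good and have total length at most $n$. Each of the quantities $N-\alpha_1^*\ell$, and also their sum, is at most $2\eta^4n$ in absolute value. Using $1-e^{-\rho\ell}\le\rho\ell$, $V\ge1-\rho\ell$ and $1\le\eta^{-3}\le\eta n$, we obtain on $E_i$
$$\Big|\sum_lY_l\Big|\le2\eta^4n(1+\rho n)\le4\eta n,\qquad\frac ns-2\eta n\le\sum_lV_l\le n.\tag{13}$$

Suppose that $\mathbb P_\theta(E_i)>4\eta$, and let $\bar v=m\mathbb EV$. Both sums have variance at most $\bar v/\rho$. If $\bar v>2n$, Chebyshev's inequality would give $\mathbb P_\theta(\sum_lV_l\le n)\le2\eta^3$, a contradiction. So $\bar v\le2n$, and each sum deviates from its mean by more than $\eta n$ with probability at most $2\eta$. Both deviations are therefore at most $\eta n$ somewhere on $E_i$. By (13),
$$m|\mathbb EY|\le5\eta n,\qquad\bar v\ge n/s-3\eta n\ge n/(2s).$$
Hence
$$|R_i(\theta)-\alpha_1^*|\le10s\eta,\qquad\text{where}\quad R_i(\theta)=\frac{\mathbb E[Ne^{-\rho\ell};\text{good}]}{\mathbb E[\ell e^{-\rho\ell};\text{good}]}.\tag{14}$$

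Next we show that $R_i$ is rational. Let $\Pi$ be $e^{-\rho}$ times the transition matrix restricted to $\mathcal S$. Let $\Pi_0$ be $\Pi$ with column $i$ set to zero, and put $\mathcal G=(\mathrm{Id}-\Pi_0)^{-1}$. Splitting an excursion at a marked time shows that the denominator in (14) is
$$\sum_{i'\in\mathcal S}\mathcal G_{ii'}(\mathcal G\Pi)_{i'i}.$$
The numerator is the same sum over the states $i'$ that sample alternative 1. The entries of $\Pi$ are polynomials of degree at most two in $1/(\theta-1)$. By Cramer's rule, $R_i$ is a ratio of polynomials of degree at most $4s$ in that variable, and hence also in $\theta$.

By (12) and (14), the rational function $(1/R_i-1)/(M-1)$ is within $80M^2s\eta$ of $\log\theta$ whenever $\mathbb P_\theta(E_i)>4\eta$. By Lemma 4, such $\theta$ have measure at most
$$C(80M^2s\eta)^{1/(8s+1)}\le C'\eta^{1/(9s)}.$$
Integrating $\mathbb P_\theta(E_i)$ and summing over $i$ completes the proof. ∎

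*Proof of Theorem 4.* Use the joint probability measure $d\theta\,\mathbb P_\theta$.

For (i), let $\mathcal S$ consist of the strings of length at most a fixed $b$. If the memory never exceeds $b$ and $N^n/n\to\alpha^*$, then for each fixed $\eta$ the event $E$ occurs for all large $n$. By Fatou's lemma and Lemma 5, this has probability at most $Cs\eta^{1/(9s)}$. Let $\eta\downarrow0$, and take the union over $b$.

For (ii), fix rational $a',\beta\in(0,1)$. Let $\mathcal S$ consist of the strings of length at most $\beta\log_2\log n$, so that $s\le2(\log n)^\beta$. Take $\eta=n^{-a'/4}$. Lemma 5 bounds the probability of $E$ by
$$C(\log n)\exp\big(-a'(\log n)^{1-\beta}/72\big).$$
This is summable along $n=2^l$, so almost surely $E$ fails for all large $l$. On a path with error $O(n^{-a})$ and $a>a'$, the accuracy requirement in $E$ eventually holds. The memory requirement must therefore fail, so $\operatorname{mem}(2^l)>\beta\log_2\log2^l$ for all large $l$. Since $\operatorname{mem}$ is nondecreasing, letting $\beta\uparrow1$ proves the claim. ∎

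## 4 ILLUSTRATION

Two examples with $M=2$ can be worked out in closed form. We have not run simulations.

First, let the alternatives be normal with unit variances and means $\pm\mu$, where $\mu>0$. Then $r_2^*=1$, and every $p>1$ is a moment index. Linearizing (1) gives
$$\psi_1(w)=\frac{(1+\mu w)e^{-\mu w+\mu^2/2}-1}{\mu^2},\qquad\psi_2(w)=-\psi_1(-w).$$
The variance in Theorem 2 is therefore
$$\Sigma=\frac{4\big(e^{\mu^2}(1-\mu^2+\mu^4)-1\big)}{\mu^4}.$$
As $\mu\to0$, this tends to $2$. That is the asymptotic variance of the ratio of sample standard deviations, the estimator one would use if normality were known.

Second, let the alternatives be exponential with means $\mu>1$ and $1$. Then $u^*=\mu\log\mu/(\mu-1)$ and $\gamma^*=1-1/u^*$. The moment indices are the $p$ with $1<p<u^*/(u^*-1)$. Theorem 2 applies when $u^*<2$, that is, when $\mu$ is below about $4.92$. For larger $\mu$, Theorem 1 still gives an error of $o(n^{-a})$ for every $a<1/u^*$. The algorithm and its memory bound are the same in all of these cases.

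## 5 CONCLUSION

Under Assumption 1, the optimal allocation can be attained at a polynomial rate without knowing the distributions and with only $O(\log\log n)$ retained bits. Under a second-moment condition, there is no first-order loss of accuracy against the full-data plug-in solution. For machines without an external clock, this order of memory is necessary for polynomial convergence, even on a one-parameter family.

Two questions remain. The best leading constant for the memory lies between $1$ and $20$, and we do not know its value. Also, our guarantees are asymptotic, and the schedule that minimizes memory improves the pilot very slowly. A practical version would use a faster schedule and keep running means for the final selection. Its finite-budget performance has yet to be studied.
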